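# Scoring Rules for Survival Analysis without Oracle Weights: A Sharp Threshold for Iterative Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

The censored pinball loss and the censored ranked probability score are proper when their weights are computed from the true distribution. In practice, the model under training supplies its own weights. We find a sharp condition under which this circular procedure works. If the censoring hazard is at most $\kappa<1$ times the hazard of the distribution with which the score weighs time, then the truth is the only possible fixed point in every convex model that contains it. Stochastic gradient descent then converges from every starting point at a dimension-free rate. It needs no censoring model and no density for the event time. The threshold $1$ is exact: for every $\kappa>1$, the same algorithm converges to a wrong distribution in an identifiable, correctly specified model with one parameter. An exponential change of time scale enforces the condition whenever an upper bound on the censoring hazard is known.

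## 1 Introduction

A scoring rule is *strictly proper* if the true distribution is the unique minimizer of its expected value (Gneiting & Raftery, 2007). This property justifies using the rule as a training loss. In *survival analysis*, some event times are right censored, and the usual rules must be modified.

Yanagisawa (2023) studies such modifications of the pinball loss, the logarithmic score, the Brier score, and the ranked probability score. Each spreads a censored observation over later times according to certain weights. He proves that all four are proper if the weights are correct. However, the correct weights are conditional probabilities under the very distribution that we want to estimate.

The practical answer is *iterative reweighting* (IR), known as CQRNN in the case of the pinball loss (Pearce et al., 2022). It computes the weights from the current model, freezes them, and takes a gradient step. Properness says nothing about this algorithm, because a wrong model produces wrong weights and these may reinforce its error. Pearce et al. prove a sign property of a single step and describe precise guarantees as very challenging. Yanagisawa finds that the four rules perform differently under IR and attributes this to errors in the weights. To our knowledge, it has remained open when IR recovers the truth in models that share parameters across times or quantile levels.

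**Our contributions.** First, we prove that the pinball loss and the ranked probability score push *every* wrong forecast toward the truth, even with that forecast's own weights, if the censoring hazard satisfies an explicit upper bound (Theorems 4.2 and 4.4). The result for the pinball loss is a nonlinear inequality between two arbitrary survival curves and is our main theorem. Second, we deduce global finite-sample guarantees for IR in convex models, with unknown and covariate-dependent censoring (Theorem 5.1). Third, we prove that the constant in the hazard bound is exact for both rules, and that IR can be inconsistent beyond it (Theorem 5.2). Finally, we show that the Brier score tolerates a censoring probability of order $B^{-1/2}$ with $B$ bins, and no more in the worst case.

## 2 Related Work

Computing the weights from the estimate itself is the self-consistency principle of Efron (1967). The closest results for the individual rules are as follows.

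- **Pinball loss.** The weighted loss is due to Portnoy (2003). His estimator and that of Peng & Huang (2008) fit a separate coefficient vector at each quantile level, in increasing order of the level. Peng (2012) studies self-consistent estimation in the same model. The non-asymptotic analysis of He et al. (2022) uses the sequential structure, along with upper and lower bounds on conditional densities. That structure is lost when levels share parameters, as in Frumento & Bottai (2017) and Pearce et al. (2022). Our main theorem needs neither the sequential structure nor density bounds.
- **Brier score and ranked probability score.** Graf et al. (1999) and Jonkers et al. (2026) construct scores from the censoring distribution, which must be known or estimated. Jonkers et al. also observe that the *values* of self-weighted scores can misrank forecasts. We study their *gradients* with frozen weights, and we control the divergence of their censored ranked probability score without estimating the censoring distribution.
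- **Logarithmic score.** The censored likelihood (Rindt et al., 2022) and the hazard scores of Dawid & Musio (2014) are proper without weights. They require the forecast to have a density.

We borrow two ideas from other fields. Temporal-difference learning also builds targets from its own predictions, and its stability depends on how states are weighted (Tsitsiklis & Van Roy, 1997). Our hazard bound plays the role of their on-policy condition. Our proofs use storage functions in the sense of Willems (1972).

## 3 Preliminaries

Let $T$ and $C$ be the event time and the censoring time. Until Sec. 5, everything is conditional on a fixed feature vector $x$.

Let $z_{\max}$ be the prediction horizon. A *clock* is a continuously differentiable bijection $h:[0,z_{\max}]\to[0,1]$ with $h'>0$, chosen by the user. We replace $T$ by $h(\min\{T,z_{\max}\})$, and likewise $C$. Both times then lie in $[0,1]$ and may have an atom at $1$. Thresholds spread uniformly on the clock have distribution function $h$ in the original time. We observe $z=\min\{T,C\}$ and $\delta=\mathbb 1(T\le C)$.

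**Assumption 3.1.** Given $x$, the times $T$ and $C$ are independent, $T$ has no atom in $[0,1)$, and $C$ has a density $g$ on $[0,1)$.

This assumption holds throughout, except in Sec. 4.3. We write $dG=g\,dt$ and $\bar G(t)=1-\int_0^t dG$. The next assumption is the hazard bound.

**Assumption 3.2** (with constant $\kappa>0$). $(1-t)\,g(t)\le\kappa\,\bar G(t)$ for almost every $t\in[0,1)$.

It implies $\bar G(t)\ge(1-t)^\kappa>0$ for $t<1$. In the original time, it says that the censoring hazard is at most $\kappa h'/(1-h)$. Here are two examples.

- With the linear clock $h(t)=t/z_{\max}$, uniform censoring on $[0,c_{\max}]$ with $c_{\max}\ge z_{\max}$ satisfies it with $\kappa=z_{\max}/c_{\max}$. Every nondecreasing censoring density satisfies it with $\kappa=1$.
- With the exponential clock $h(t)=(1-e^{-Lt})/(1-e^{-Lz_{\max}})$, *every* censoring distribution with hazard at most $\gamma$ satisfies it with $\kappa=\gamma/L$.

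Let $F$ be the CDF of $T$. A forecast $\hat F$ is any CDF on $[0,1]$. For $t\in[0,1)$ and $u\in(0,1)$, put
$$s=1-F,\quad \hat s=1-\hat F,\quad e=\hat s-s,\quad q(u)=F^{-1}(1-u),\quad \hat q(u)=\hat F^{-1}(1-u).$$
Thus $t<\hat q(u)$ if and only if $\hat s(t)>u$. We set $s(1)=\Pr(T=1)$, so that $s$ is continuous on $[0,1]$. We also define
$$A(t)=\int_0^t\Big(1-\frac{s}{\hat s}\Big)dG,\qquad D(\hat F,F)=\frac12\int_0^1\bar G(t)\,e(t)^2\,dt .$$
We use $A(t)$ only when $\hat s$ is bounded away from zero on $[0,t)$.

The quantity $D$ is our measure of error. It is half the divergence of the censored ranked probability score of Jonkers et al. (2026), computed with the true censoring distribution. Without censoring, it is the excess pinball loss integrated over all levels. Under Assumption 3.2, it vanishes only if $\hat F=F$.

## 4 Self-Proper Scoring Rules for Survival Analysis

Compute the weights of a scoring rule from $\hat F$ and freeze them. Now move the forecast along the segment from $\hat F$ to $F$, parametrized by $[0,1]$. For the pinball loss the segment joins the quantile functions, and for the other rules it joins the CDFs. Let $I(\hat F,F)$ be the initial rate at which the expected score *decreases*.

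**Definition 4.1.** A scoring rule is *self-proper* for a censoring distribution if $I(\hat F,F)\ge0$ for all $F$ and $\hat F$. It is *strictly self-proper* if, in addition, equality forces $\hat F=F$.

Only weights that the learner can compute appear in this definition.

### 4.1 Extension of Pinball Loss

Let $\rho_\tau(p,z)=(\mathbb 1(z<p)-\tau)(p-z)$, and fix $z_\infty>1$. Portnoy's loss for a predicted $\tau$-quantile $p$ is
$$\delta\rho_\tau(p,z)+(1-\delta)\big[w\rho_\tau(p,z)+(1-w)\rho_\tau(p,z_\infty)\big].$$
We integrate it over $\tau=1-u\in(0,1)$. IR uses $w=1-u/\hat s(z)$ if $\hat s(z)>u$, and $w=0$ otherwise. With $w$ frozen, the left derivative of the loss at $p=\hat q(u)$ is
$$\xi(u)=u-\mathbb 1(z\ge p)-(1-\delta)\,\mathbb 1(z<p)\,\frac{u}{\hat s(z)}\in[-1,1].\tag{1}$$
Its expectation is
$$y(u)=u-s(p)\bar G(p)-\int_0^p\frac{us}{\hat s}\,dG=\bar G(p)\big(u-s(p)\big)+uA(p),\qquad p=\hat q(u).\tag{2}$$
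Since $z$ has no atom in $[0,1)$, the frozen expected loss is differentiable in $p\in[0,1]$, with one-sided derivatives at the endpoints. Hence
$$I_{\rm Portnoy}(\hat F,F)=\int_0^1\big(\hat q(u)-q(u)\big)\,y(u)\,du .$$

The term $\bar G(p)(u-s(p))$ in Eq. (2) has the sign of $\hat q(u)-q(u)$ and corrects the forecast. The term $uA(p)$ carries forward the errors made at earlier times. It can have the opposite sign and can dominate, so individual quantiles may move away from the truth. The theorem shows that the total effect is still favorable.

**Theorem 4.2.** *If Assumption 3.2 holds with $\kappa\le1$, then for all $F$ and $\hat F$,*
$$I_{\rm Portnoy}(\hat F,F)\ge(1-\sqrt\kappa)^2\,D(\hat F,F).$$
*Thus Portnoy's loss is self-proper for $\kappa\le1$ and strictly self-proper for $\kappa<1$.*

*Proof.* See Appendix A.1. ∎

**Remarks.** The theorem includes forecasts made of $B$ ordered quantiles. Let $\hat q$ be constant on each of $B$ equal cells of levels. For fixed $p$, Eq. (1) is affine in $u$, so its average over a cell is its value at the midpoint. We obtain exactly the gradient of Portnoy's loss averaged over the levels $(k-\frac12)/B$, with $\hat F(z)$ equal to the fraction of predicted quantiles that are at most $z$.

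A change of clock changes which quantile models are convex. If the clock is dictated by the model, we can discount the quantile levels instead. This removes Assumption 3.2 at the cost of density bounds.

**Proposition 4.3.** *Suppose that $g\le\bar g$, that $\bar G\ge\eta>0$, and that $T$ has a density at least $f_0>0$ on $[0,1)$. Let $\omega(u)=e^{-k(1-u)}$ with $k>0$ and $k\ge4\bar g/(\eta f_0)$. Then, for every $\hat F$,*
$$\int_0^1\omega\,(\hat q-q)\,y\,du\ge\frac{\eta f_0}{2}\int_0^1\omega\,(\hat q-q)^2\,du .$$

*Proof.* See Appendix A.2. ∎

### 4.2 Extension of Ranked Probability Score

At a threshold $t$, the censored ranked probability score is the squared error between $\hat s(t)$ and $\mathbb 1(T>t)$. For an observation censored at $z\le t$, IR averages the two possible squared errors, with weight $\hat s(t)/\hat s(z)$ on survival. We set $0/0=0$. We halve the score and integrate it over $t\in(0,1)$. With frozen weights, its derivative with respect to $\hat s(t)$ is
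$$\xi(t)=\hat s(t)-\mathbb 1(z>t)-(1-\delta)\,\mathbb 1(z\le t)\,\frac{\hat s(t)}{\hat s(z)}\in[-1,1].\tag{3}$$
Its expectation is
$$r(t)=\bar G(t)e(t)+\hat s(t)A(t),\tag{4}$$
where the last term is omitted if $\hat s(t)=0$. Hence $I_{\rm RPS}(\hat F,F)=\int_0^1 e\,r\,dt$.

**Theorem 4.4.** *If Assumption 3.2 holds with $\kappa\le1$, then $I_{\rm RPS}(\hat F,F)\ge D(\hat F,F)$ for all $F$ and $\hat F$. Thus the score is strictly self-proper.*

*Proof.* See Appendix A.3. ∎

For this score, a change of clock only moves the thresholds. A convex model of CDFs stays convex.

### 4.3 Extensions of Logarithmic Score and Brier Score

These rules use thresholds $0=\zeta_0<\dots<\zeta_B=1$ and positive bin probabilities $\hat f_i=\hat F(\zeta_{i+1})-\hat F(\zeta_i)$.

The logarithmic case follows from the standard gradient identity behind the EM algorithm (Dempster et al., 1977). An observation censored at $c\in(\zeta_i,\zeta_{i+1}]$ receives the score $-w\log\hat f_i-(1-w)\log\hat s(\zeta_{i+1})$. Under linear interpolation, $\hat s(c)=\beta\hat f_i+\hat s(\zeta_{i+1})$ with $\beta$ fixed, and IR uses $w=\beta\hat f_i/\hat s(c)$. The frozen gradient is therefore $-\nabla\log\hat s(c)$. So IR follows the gradient of the negative censored log-likelihood, which is convex in $\hat f$ and proper. If $F$ is also piecewise linear on the grid, then $I\ge0$ for every independent censoring distribution.

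The Brier score behaves differently. We use $\frac12\sum_i[w_i(1-\hat f_i)^2+(1-w_i)\hat f_i^2]$, where $w_i$ is the probability of bin $i$ under $\hat F$ given the observation.

**Proposition 4.5.** *Let $C$ be independent of $T$ with values in $\{\zeta_1,\dots,\zeta_B\}$, and let $p_c=\Pr(C<1)$. Then*
$$I_{\rm Brier}\ge\Big(1-\tfrac12p_c(1+\sqrt B)\Big)\|\hat f-f\|^2 .$$
*If $B$ is even and $8/\sqrt B<p_c\le1$, then the score is not self-proper for some such $C$.*

*Proof.* See Appendix A.4. ∎

## 5 Iterative Reweighting for Survival Analysis

### 5.1 Convergence below the Threshold

Let $(x^{(i)},z^{(i)},\delta^{(i)})$, $i=1,\dots,n$, be i.i.d. Both $F$ and $G$ may depend on $x$ in an unknown way. Let $\Theta$ be a closed convex subset of a separable Hilbert space, and consider the model
$$p_\theta(x,v)=p_0(x,v)+\langle\theta,\Phi(x,v)\rangle,\qquad v\in(0,1),\quad\|\Phi\|\le M .$$
For each $\theta\in\Theta$, we require $p_\theta(x,\cdot)$ to be nonincreasing with values in $[0,1]$. It represents $\hat q$ for Portnoy's loss and $\hat s$ for the ranked probability score. Examples include non-crossing linear and spline quantile models, kernel models, and convex combinations of trained networks. Put
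$$\mathcal D(\theta)=\mathbb E_x\,D(\hat F_{\theta,x},F_x),\qquad\varepsilon=\inf_{\theta\in\Theta}\mathbb E_x\int_0^1|\hat F_{\theta,x}-F_x|\,dt .$$

The IR algorithm starts at any $\theta_1\in\Theta$ and sets
$$\Xi_i=\int_0^1\xi_i(v)\,\Phi(x^{(i)},v)\,dv,\qquad\theta_{i+1}=\operatorname{Proj}_\Theta(\theta_i-\lambda_i\Xi_i).\tag{5}$$
Here $\xi_i$ is Eq. (1) or Eq. (3), evaluated with the model $\theta_i$ on the $i$-th observation. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the data. We call a forecast a *fixed point* if it minimizes the expected score over the model when its own weights are frozen.

**Theorem 5.1.** *Suppose that Assumption 3.2 holds with the same $\kappa$ for almost every $x$. For Portnoy's loss, let $\kappa<1$ and $c_*=(1-\sqrt\kappa)^2$. For the ranked probability score, let $\kappa\le1$ and $c_*=1$.*

*(a) In any convex model containing the truth, every fixed point equals the truth for almost every $x$.*

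*(b) If $\Theta$ has diameter at most $R$ and $\lambda_i=R/(M\sqrt n)$, then*
$$\mathbb E\,\mathcal D(\theta_J)\le\frac1{c_*}\Big(\frac{RM}{\sqrt n}+\varepsilon\Big).$$

*(c) If the model is the convex hull of $K$ forecasts and the projected step is replaced by exponential weights, then $\mathbb E\,\mathcal D(\theta_J)\le c_*^{-1}\big(\sqrt{2\log K/n}+\varepsilon\big)$.*

*(d) If $\theta^*\in\Theta$ represents the truth and $\mathcal D(\theta)\ge\sigma\|\theta-\theta^*\|^2$ on $\Theta$ for some $\sigma>0$, then $\lambda_i=1/(c_*\sigma i)$ gives $\mathbb E\|\theta_{n+1}-\theta^*\|^2\le M^2/(c_*^2\sigma^2n)$.*

*Proof.* See Appendix A.5. ∎

For example, suppose that the censoring hazard is at most $\gamma$. The exponential clock with $L=4\gamma$ gives $c_*=1/4$ for Portnoy's loss. In a correct model, bound (b) is then four times the usual stochastic gradient bound for uncensored data, with the error at each time weighted by $\bar G$. The algorithm needs no other knowledge of the censoring.

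### 5.2 Failure above the Threshold

Call $F$ *regular* if $s(1)>0$ and $f=-s'$ is positive and continuously differentiable on $[0,1]$. An exponential event time stopped at the horizon is regular.

**Theorem 5.2.** *Let $\kappa>1$ and $\bar G(t)=(1-t)^\kappa$, so that Assumption 3.2 holds with equality. Let $F$ be any regular distribution. For each of Portnoy's loss and the ranked probability score, there is a model as in Sec. 5.1, with no features and $\Theta=[-\theta_0,\theta_0]$, such that:*

*(a) $\hat F_0=F$, and $I(\hat F_\theta,F)\le-c_0\theta^2$ on $\Theta$ for some $c_0>0$;*

*(b) for every $\theta_1\ne0$ and $\lambda>0$, algorithm (5) with $\lambda_i=\lambda/\sqrt n$ satisfies $\theta_J\to\operatorname{sign}(\theta_1)\,\theta_0$ in probability as $n\to\infty$.*

*Proof.* See Appendix A.6. ∎

The truth is identifiable here, because $\bar G>0$ on $[0,1)$. Nevertheless, IR leaves it from arbitrarily close starting points. With Theorems 4.2 and 4.4, this shows that each of the two rules is self-proper for $\bar G(t)=(1-t)^\kappa$ if and only if $\kappa\le1$.

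The constant $1$ is therefore the best possible in Assumption 3.2. The assumption is not necessary for each individual censoring distribution, as the following exact result shows. It also shows that failure occurs under ordinary exponential censoring with the linear clock.

**Proposition 5.3.** *Let $\bar G(t)=e^{-\gamma t}$ with $\gamma>0$. The ranked probability score is self-proper if and only if $\gamma\le\pi$. If $\gamma>\pi$, the conclusions of Theorem 5.2 hold for both rules and every regular $F$ with $s(1)$ sufficiently close to $1$.*

*Proof.* See Appendix A.7. ∎

## 6 Conclusion

For the censored pinball loss and ranked probability score, the requirement of correct weights can be replaced by an upper bound on the censoring hazard. Below the threshold, a convex model can supply its own weights and still learn the truth from any starting point. Above it, correct specification does not prevent convergence to a wrong answer. The time scale of the score is thus a condition for consistency, and the exponential clock gives a simple way to meet it. Theorems 4.2 and 4.4 hold for arbitrary forecasts, but the convergence theorem uses convexity of the model. It does not cover end-to-end training of a deep network.

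## A Proofs of Theorems

### A.1 Portnoy's Loss

We prove Theorem 4.2. Since $\hat q(u)-q(u)=\int_0^1[\mathbb 1(u<\hat s(t))-\mathbb 1(u<s(t))]\,dt$, Fubini's theorem gives
$$I_{\rm Portnoy}=\int_0^1j(t)\,dt,\qquad j(t)=\int_{s(t)}^{\hat s(t)}y(u)\,du ,$$
where the last integral is oriented. Note that $|j|\le1$.

**Reduction to piecewise linear curves.** Interpolate $s$ and $\hat s$ linearly at the points $k/n$, using the value $1$ at $t=0$ and the left limit at $t=1$. Mix each interpolant with $1-t/2$, giving the latter weight $1/n$. The resulting curves satisfy $s_n\to s$ uniformly and $\hat s_n\to\hat s$ at every continuity point in $(0,1)$. Hence $q_n\to q$ and $\hat q_n\to\hat q$ almost everywhere.

In the first expression of Eq. (2), the integrand lies in $[0,1]$, and $s$ and $\bar G$ are continuous. So $y_n\to y$ almost everywhere, and both sides of the theorem converge by bounded convergence. We may therefore assume that $s$ and $\hat s$ are continuous, piecewise linear, strictly decreasing and bounded away from zero on $[0,1)$, with $s(0)=\hat s(0)=1$.

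The main step integrates $j$ against the censoring distribution itself.

**Lemma A.1.** *For every $v\in(0,1)$ and $\alpha\in[0,1]$,*
$$\int_0^vj\,dG+\alpha\bar G(v)\,j(v)\ge\tfrac12\alpha(1-\alpha)\,\bar G(v)^2e(v)^2.\tag{6}$$

*Proof.* For $N\ge0$, define
$$\varphi_N(x)=\max_{b\ge-N}\big(bx-\tfrac12b^2\big).$$
This function is nonnegative and nondecreasing in $N$. Its derivatives are
$$\varphi_N'(x)=\max\{x,-N\},\qquad\partial_N\varphi_N(x)=\varphi_N'(x)-x\ge0 .$$
Put $V(t)=s(t)^2\varphi_{\bar G(t)}(A(t))$, so that $V(0)=0$.

Split $[0,v]$ into finitely many intervals $[t_0,t_1]$ on which $e\ge0$ or $e\le0$, such that $e$ vanishes at all their endpoints except possibly $v$. For every interval but the last, we prove
$$\int_{t_0}^{t_1}j\,dG\ge V(t_1)-V(t_0).\tag{7}$$
For the last interval, we prove
$$\int_{t_0}^{v}j\,dG+\alpha\bar G(v)j(v)\ge\tfrac12\alpha(1-\alpha)\bar G(v)^2e(v)^2-V(t_0).\tag{8}$$
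These inequalities sum to (6). We integrate along the time axis when $e\ge0$ and along the level axis when $e\le0$.

**Case 1: $e\ge0$ on $[t_0,t_1]$.** Fix $t$ in the interval and $u\in(s(t),\hat s(t))$. Then $p=\hat q(u)>t$. We have $us(c)/\hat s(c)\le s(t)$ for $c\in[t,p)$, and $s(p)\le s(t)$. By Eq. (2),
$$y(u)=uA(t)+\int_t^p\Big(u-\frac{us}{\hat s}\Big)dG+\bar G(p)(u-s(p))\ge uA(t)+\bar G(t)(u-s(t)).$$
Write $A_+=\max\{A,0\}$ and $A_-=\min\{A,0\}$. Since $uA\ge sA_++\hat sA_-$, integration over $u$ gives
$$j\ge e\,(sA_++\hat sA_-)+\tfrac12\bar Ge^2.\tag{9}$$

Consider
$$W=\tfrac12s^2A_+^2+\hat s^2\varphi_{\bar G}(A_-).$$
This function is absolutely continuous and equals $V$ wherever $e=0$. Put $\chi=\varphi'_{\bar G}(A_-)-A_-\ge0$. We have $A'=ge/\hat s$ and $\bar G'=-g$. The terms of $W'$ that contain $s'$ or $\hat s'$ are nonpositive. Thus, almost everywhere,
$$W'\le g\Big[\frac{s^2}{\hat s}A_+e+\hat s(A_-+\chi)e-\hat s^2\chi\Big]\le g\,e\,(sA_++\hat sA_-)\le g\,j .$$
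The middle inequality uses $s\le\hat s$ and $e\le\hat s$. Hence $\int_{t_0}^{t_1}j\,dG\ge W(t_1)-V(t_0)$, which proves (7).

For the last interval, take $b=-\alpha\bar G(v)e(v)/\hat s(v)\ge-\bar G(v)$ in the definition of $\varphi$. At $t=v$, this choice and Inequality (9) give
$$W\ge-\alpha\bar Ge\hat sA_--\tfrac12\alpha^2\bar G^2e^2,\qquad\alpha\bar Gj\ge\alpha\bar Ge\hat sA_-+\tfrac12\alpha\bar G^2e^2 .$$
Adding them proves (8).

**Case 2: $e\le0$ on $[t_0,t_1]$.** Let $\mu$ be the measure $dG$ on $[t_0,t_1]$. If this is the last interval, add to $\mu$ an atom of mass $\alpha\bar G(v)$ at $v$. Put $N=\bar G(t_0)-\mu([t_0,t_1])$. Then $N=(1-\alpha)\bar G(v)$ for the last interval, and $N=\bar G(t_1)$ otherwise.

Let $u_0=s(t_0)=\hat s(t_0)$ and $u_1=\hat s(t_1)>0$. For $u\in[u_1,u_0]$, define
$$E_u=\{t\in[t_0,t_1]:\hat s(t)<u<s(t)\},\qquad\Delta(u)=\mu(E_u),\qquad m(u)=\int_{E_u}(s-u)\,d\mu,$$
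$$\tilde A(u)=A(t_0)+\int\Big(1-\frac{\max\{s,u\}}{\max\{\hat s,u\}}\Big)d\mu .$$
The function $\tilde A$ is Lipschitz, with $\tilde A(u_0)=A(t_0)$. For almost every $u$,
$$u^2\tilde A'(u)=\int_{E_u}s\,d\mu=m+u\Delta.\tag{10}$$

Fix $u\in(u_1,u_0)$, and let $p=\hat q(u)\in(t_0,t_1)$. The integrand in $\tilde A$ equals $1-s/\hat s$ for $t\le p$ and $-\max\{s-u,0\}/u$ for $t>p$. Hence $uA(p)=u\tilde A+m$. Also $E_u\subset(p,t_1]$, which gives
$$\bar G(p)\ge\Delta+N,\qquad\Delta\,(s(p)-u)\ge m\ge0 .$$
Substituting into Eq. (2), we obtain
$$-\Delta y=\bar G(p)\,\Delta\,(s(p)-u)-\Delta(u\tilde A+m)\ge Nm-u\Delta\tilde A.\tag{11}$$

Let $N'\in[0,N]$. Since $\varphi'_{N'}(\tilde A)$ is at least $-N'$ and at least $\tilde A$, Eq. (10) gives
$$\frac{d}{du}\big[u^2\varphi_{N'}(\tilde A)\big]\ge\varphi'_{N'}(\tilde A)(m+u\Delta)\ge-N'm+u\Delta\tilde A.\tag{12}$$
We add (11) and (12) and integrate over $[u_1,u_0]$. By Fubini's theorem, $-\int\Delta y\,du=\int j\,d\mu$ and $\int m\,du=\frac12\int e^2d\mu$. Moreover, $u_0^2\varphi_{N'}(\tilde A(u_0))\le V(t_0)$ because $N'\le\bar G(t_0)$. Therefore
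$$\int j\,d\mu\ge\tfrac12(N-N')\int e^2\,d\mu+u_1^2\varphi_{N'}(\tilde A(u_1))-V(t_0).$$
If the interval is not the last, take $N'=N$. Then $u_1=s(t_1)$ and $\tilde A(u_1)=A(t_1)$, and we get (7). For the last interval, take $N'=0$, drop the nonnegative term containing $\varphi_0$, and keep only the atom in $\int e^2d\mu$. This gives (8). ∎

**Averaging over $v$.** Let $\alpha=\sqrt\kappa\in(0,1]$. For $t<1$, define
$$P(t)=\frac1\alpha\,\bar G(t)^{-1/\alpha}\int_t^1\bar G(c)^{1/\alpha-1}\,dc,\qquad\nu=-P'.$$
Differentiation gives $Pg+\alpha\bar G\nu=1$. Since $\bar G$ is nonincreasing, $P\le(1-t)/(\alpha\bar G)$. Assumption 3.2 then gives $Pg\le\kappa/\alpha=\alpha$. Hence $\alpha\bar G\nu\ge1-\alpha\ge0$, and $P$ decreases to a limit $P_1\ge0$ as $t\uparrow1$.

Lemma A.1, with its parameter set to zero and $v\uparrow1$, shows that $\int_0^1j\,dG\ge0$. Using $P(t)=P_1+\int_t^1\nu$ and then (6), we conclude that
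$$\begin{aligned}\int_0^1j\,dt&=P_1\int_0^1j\,dG+\int_0^1\Big[\int_0^vj\,dG+\alpha\bar G(v)j(v)\Big]\nu(v)\,dv\\&\ge\frac{1-\alpha}2\int_0^1(\alpha\bar G\nu)\,\bar Ge^2\,dv\ \ge\ (1-\alpha)^2D(\hat F,F).\end{aligned}$$
This proves Theorem 4.2. ∎

### A.2 Discounted Quantile Levels

We prove Proposition 4.3 with an exponentially weighted norm, as in Bielecki (1956). Put $d=\hat q-q$ and $p=\hat q(u)$. The density bound gives $d(u)(u-s(p))\ge f_0d(u)^2$.

On $[0,p)$ we have $\hat s>u$. If $d(u)>0$, we use $uA(p)\ge-\bar g\int_0^p\max\{s-\hat s,0\}\,dt$. If $d(u)<0$, then also $s>u$ on $[0,p)$, and we use $uA(p)\le\bar g\int_0^p\max\{\hat s-s,0\}\,dt$. In either case, the integral is the area of a region between the two curves and above level $u$. It is therefore at most $\int_u^1|d|$. By Eq. (2),
$$d(u)y(u)\ge\eta f_0d(u)^2-\bar g\,|d(u)|\int_u^1|d| .$$
Let $b=\sqrt\omega\,|d|$. Young's convolution inequality gives
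$$\int_0^1\omega(u)|d(u)|\int_u^1|d(u')|\,du'\,du=\iint_{u<u'}b(u)b(u')e^{-k(u'-u)/2}\,du'\,du\le\frac2k\int_0^1b^2 .$$
The claim follows from $2\bar g/k\le\eta f_0/2$. ∎

### A.3 Extension of Ranked Probability Score

We prove Theorem 4.4. Where $\hat s=0$, we have $er=\bar Ge^2$. Since $er$ is bounded, it suffices to prove $\int_0^ver\ge\frac12\int_0^v\bar Ge^2$ for each $v<1$ with $\hat s(v)>0$.

On $[0,v]$, put $a=e/\hat s$, $\beta=(1-t)g/\bar G\in[0,1]$, and $U=(1-t)A^2/(2\bar G)$. Then $A'=ga$ and
$$er=\hat s^2(\bar Ga^2+aA).\tag{13}$$
Differentiation gives $U'=\beta aA-(1-\beta)A^2/(2\bar G)$. Consequently,
$$\bar Ga^2+aA=U'+\frac{1+\beta}2\,\bar Ga^2+\frac{1-\beta}{2\bar G}\,(\bar Ga+A)^2 .$$
Thus $er\ge\hat s^2U'+\frac12\bar Ge^2$. The nonincreasing function $\hat s^2$ is a mixture of indicators of initial intervals. Since $U(0)=0$ and $U\ge0$, it follows that $\int_0^v\hat s^2U'\ge0$. ∎

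### A.4 Extension of Brier Score

We prove Proposition 4.5. Put $d=\hat f-f$, and condition on $C=\zeta_k$. If $k=B$, then $I_{\rm Brier}=\|d\|^2$. If $k<B$, let $\pi_i=\hat f_i/\hat s(\zeta_k)$ for $i\ge k$. Then $\mathbb Ew_i=f_i$ for $i<k$, and $\mathbb Ew_i=s(\zeta_k)\pi_i$ for $i\ge k$. The conditional value of $I_{\rm Brier}$ is
$$\sum_id_i(\hat f_i-\mathbb Ew_i)=\sum_{i<k}d_i^2+\Big(\sum_{i\ge k}d_i\Big)\Big(\sum_{i\ge k}\pi_id_i\Big).$$
For vectors $a$ and $b$, the eigenvalues of $\frac12(ab^\top+ba^\top)$ are at least $\frac12(\langle a,b\rangle-\|a\|\|b\|)$. Taking $a=(1,\dots,1)$ and $b=\pi$, we see that the display is at least $\frac12(1-\sqrt B)\|d\|^2$. Averaging over $C$ proves the bound.

For the second claim, let $m=B/2>32$. Let $C=\zeta_m$ with probability $p_c$, and $C=1$ otherwise. Let $d_0$ have $m$ entries equal to $1$, then $m-1$ entries equal to $-\sqrt m/(\sqrt m-1)$, and a last entry $\sqrt m$. Its entries sum to zero, and $\|d_0\|^2\le5m$. As $\pi$ concentrates on the last bin, the quadratic form at $d_0$ tends to
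$$(1-p_c)\|d_0\|^2+p_c(m-m^{3/2})\le5m-p_cm^{3/2}<0 .$$
Choose a positive $\hat f$ for which the form is negative, and let $f=\hat f-\epsilon d_0$ with small $\epsilon>0$. ∎

### A.5 Convergence of Iterative Reweighting

We prove Theorem 5.1. At a fixed point, the expected frozen score cannot decrease along the segment toward the truth. So $0\ge\mathbb E_xI\ge c_*\mathbb E_xD$, which proves (a).

Fix $\theta\in\Theta$, and let $p^*$ be the true $q$ or $s$. Write $p_{\theta_i}-p_\theta=(p_{\theta_i}-p^*)-(p_\theta-p^*)$. The $i$-th observation is independent of $\theta_i$, and $|\xi_i|\le1$. The $L^1$ distance between two quantile functions equals that between their CDFs. Theorems 4.2 and 4.4 therefore give
$$\mathbb E\big[\langle\Xi_i,\theta_i-\theta\rangle\mid\theta_i\big]\ge c_*\mathcal D(\theta_i)-\mathbb E_x\int_0^1|\hat F_{\theta,x}-F_x|\,dt.\tag{14}$$
As in Zinkevich (2003), the projection is nonexpansive, so
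$$\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2\lambda_i\langle\Xi_i,\theta_i-\theta\rangle+\lambda_i^2M^2.\tag{15}$$
For (b), summing (15) gives $\sum_i\langle\Xi_i,\theta_i-\theta\rangle\le RM\sqrt n$. We take expectations, apply (14), and take the infimum over $\theta$.

For (c), $\Theta$ is the simplex, the coordinates of $\Phi$ are the $K$ forecasts, and $\Xi_i\in[-1,1]^K$. For every such sequence, exponential weights with a uniform start and learning rate $\sqrt{2\log K/n}$ satisfy $\sum_i\langle\Xi_i,\theta_i-\theta\rangle\le\sqrt{2n\log K}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, after rescaling). We apply (14) again.

For (d), let $b_i=\mathbb E\|\theta_i-\theta^*\|^2$ and $H=M^2/(c_*\sigma)^2$. Inequalities (14) and (15) give $b_{i+1}\le(1-2/i)b_i+H/i^2$. Hence $b_2\le H$, and induction gives $b_{n+1}\le H/n$. ∎

### A.6 Failure of Iterative Reweighting

We prove Theorem 5.2. For $a\in L^2[0,1]$, define
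$$\mathcal K(a)=\int_0^1s(t)^2\Big[\bar G(t)a(t)^2+a(t)\int_0^ta\,dG\Big]dt .$$

**A negative direction.** Let $G_0=1-2^{-\kappa}$, let $0<\epsilon<1/2$, and put $\ell=G_0/(4\epsilon^\kappa)$. Take $a=1$ on $[0,\frac12]$, $a=-\ell$ on $[1-\epsilon,1]$, and $a=0$ elsewhere. The bracket equals $1$ on $[0,\frac12]$. On $[1-\epsilon,1]$, it is at most $2\ell^2\epsilon^\kappa-\ell G_0=-\ell G_0/2$. Hence
$$\mathcal K(a)\le\tfrac12-\tfrac18s(1)^2G_0^2\,\epsilon^{1-\kappa},$$
which is negative for small $\epsilon$. From here on, we use only that $F$ is regular, $g$ is bounded, and $\mathcal K$ takes a negative value.

**The models.** The form $\mathcal K$ is continuous on $L^2$. So we may choose a smooth $a$ with compact support in $(0,1)$ and $\mathcal K(a)<0$. Put $b=sa$.

For the ranked probability score, take $\hat s_\theta=s+\theta b$. For Portnoy's loss, put $k_\theta(t)=t+\theta b(t)/f(t)$ and take $\hat q_\theta=k_\theta\circ q$, so that $\hat s_\theta=s\circ k_\theta^{-1}$. Both models are affine in $\theta$ in the required coordinates, and both are valid for small $|\theta|$.

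In both models, $(\hat s_\theta-s)/\theta\to b$ uniformly as $\theta\to0$. Let $r_\theta$ be the function in Eq. (4). Then, uniformly in $t$,
$$r_\theta(t)/\theta\to r_*(t)=s(t)\Big[\bar G(t)a(t)+\int_0^ta\,dG\Big].$$
In the first model, $I_{\rm RPS}=\theta\int b\,r_\theta\,dt$. In the second, Eq. (2) gives $y(s(t))=r_\theta(k_\theta(t))$, and levels $u<s(1)$ contribute nothing. The substitution $u=s(t)$ then gives $I_{\rm Portnoy}=\theta\int b\,(r_\theta\circ k_\theta)\,dt$. In both cases, $I/\theta^2\to\int b\,r_*\,dt=\mathcal K(a)<0$. A sufficiently small $\theta_0$ proves (a).

**The iterates.** We treat $\theta_1>0$; the other sign is symmetric. Write $\lambda'=\lambda/\sqrt n$, and take $n$ so large that $\lambda'M<\theta_1/2$. Let $N$ be the first index with $\theta_N<\theta_1/2$. For $i<N$, no projection onto $-\theta_0$ occurs, and
$$\mathbb E[\Xi_i\mid\theta_1,\dots,\theta_i]=I(\hat F_{\theta_i},F)/\theta_i\le-c_1,\qquad c_1=c_0\theta_1/2 .$$
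Put $d_i=\max\{\theta_1-\theta_i,0\}$. For $i<N$, we have $d_{i+1}\le\max\{d_i+\lambda'\Xi_i,0\}$. Also, $\max\{d+x,0\}^3\le d^3+3d^2x+3dx^2+|x|^3$ for all $d\ge0$ and real $x$. So the conditional expectation of $d_{i+1}^3-d_i^3$ is at most
$$-3c_1\lambda'd_i^2+3\lambda'^2M^2d_i+\lambda'^3M^3\le\Big(\frac{3M^4}{4c_1}+M^3\Big)\lambda'^3 .$$
Since $d_1=0$, summation up to $\min\{N,n\}$ gives $(\theta_1/2)^3\Pr(N\le n)=O(n^{-1/2})$.

Finally, we sum (15) with $\theta=\theta_0$ over $i\le n$ with $i<N$. This gives
$$2c_1\lambda'\,\mathbb E\sum_{i\le n,\ i<N}(\theta_0-\theta_i)\le\theta_0^2+\lambda^2M^2 .$$
The last two bounds imply $\mathbb E[\theta_0-\theta_J]=O(n^{-1/2})$, which proves (b). ∎

### A.7 Exponential Censoring

We prove Proposition 5.3. For bounded $a$, let $A(t)=\int_0^ta\,dG$ and $\psi=e^{\gamma t/2}A$. Then $\psi(0)=0$ and $a=e^{\gamma t/2}(\psi'/\gamma-\psi/2)$. Hence
$$\bar Ga^2+aA=\frac{\psi'^2}{\gamma^2}-\frac{\psi^2}{4}.$$
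Wirtinger's inequality states that $\int_0^v\psi^2\le(2v/\pi)^2\int_0^v\psi'^2$ whenever $\psi(0)=0$. If $\gamma\le\pi$, the display therefore has a nonnegative integral over every $[0,v]$ with $v\le1$. Equation (13) and the mixture argument of Appendix A.3 give $I_{\rm RPS}\ge0$.

If $\gamma>\pi$, the choice $\psi(t)=\sin(\pi t/2)$ gives a bounded $a$ for which the integral over $[0,1]$ is negative. Then $\mathcal K(a)<0$ whenever $s(1)$ is close enough to $1$, and the rest of Appendix A.6 applies. ∎
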